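\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\xh}{\hat x}
\newcommand{\xf}{x^{\mathrm{ff}}}
\newcommand{\eb}{e^{\mathrm{bf}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}

\begin{document}

\title[Local and Global Optima of District Heating Networks]{When Are Local Optima of District Heating Networks Global? Hidden Convexity on Trees in a Model and Discretization Catalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive methods for the stationary operation of district heating networks solve nonconvex problems in which every pipe has its own model and its own midpoint grid, and they solve them only locally. We ask when such a local solution is global. We consider trees with one depot in which each supply pipe and its return pipe are identical and are modeled alike. Return temperatures carry no operational bounds, and the pressure is bounded only at the depot. The state equation is linear or mildly convex quadratic. Measured from the soil temperature, the supply temperature is less than three times the outlet temperature of the consumers. If friction heating is neglected, we prove that the problem reduces to a strictly convex one in a single explicit variable, for every such tree, all demands, and all grids. With friction heating, a convex reduction still exists under an explicit condition on the prices, provided that the admissible pressure increase is below a threshold. This threshold is independent of the network and the grids, but we do not quantify it. Examples show that non-global local minima can arise if supply and return pipes use different models, if the price condition is dropped, or if one pipe is added to the tree.
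\end{abstract}

\keywords{District heating networks, Hidden convexity, Global optimization}
\subjclass[2020]{90C26, 90C35, 90C90}
\maketitle

\section{Introduction}

District heating gives cities access to waste heat and other low-carbon sources that single buildings cannot use. Its operating cost is governed by a trade-off. A hot supply loses much heat to the soil, whereas a cool supply makes the consumers draw more water, which has to be pumped. The two effects are coupled throughout the network, because the flows determine how much the water cools and the cooling determines the flows.

D\"anschel, Mehrmann, Roland, and Schmidt~\cite{DMRS} state the stationary version of this trade-off as a nonconvex program and solve it adaptively. Each pipe is assigned a grid for the implicit midpoint rule and one of three model levels. Level~1 includes heat loss and friction heating, level~2 only heat loss, and level~3 neither. Their method aims at a \emph{local} optimum that is feasible up to a tolerance. In this paper, we ask whether that point can be a poor local optimum, and whether the choice of levels and grids can itself create such optima.

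Nonlinear programming models for the operation of heating networks are also developed in~\cite{KMS,Hari}. Global guarantees have so far been obtained by computation: through polynomial optimization in~\cite{HWL}, mixed-integer nonlinear optimization for network expansion in~\cite{RS}, and spatial branch-and-bound in~\cite{PRSU}. The last paper is the closest to our question. It allows cycles and several suppliers and observes that there are two degrees of freedom per supplier. For trees, monotonicity of the purely hydraulic equilibrium is proved in~\cite{HAP}. Hidden convexity on trees is known for power networks~\cite{LTZ} and gas networks~\cite{Misra}. We are not aware of a result that excludes non-global local optima for heating networks with heat losses, even without discretization.

Our contribution is such a result for the problem~\eqref{P} below. It concerns trees with one depot in which each supply pipe and its return pipe share their data, level, and grid, and it omits the side bounds listed in Remark~\ref{rem:bounds}. We restrict the temperature range and the curvature of the state equation by Assumption~\ref{ass}. At a soil temperature of $278$\,K, this admits the entire range of validity of the state equation used in~\cite{DMRS}. On levels~2 and~3, the cost is then strictly convex in
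\[
\zeta=\int^{e}\frac{\mathrm de'}{(T(e')-T_{\mathrm W})^2},
\]
where $e$ is the energy density of the supply and $T_{\mathrm W}$ is the soil temperature (Theorem~\ref{thm:main}). Neither the losses nor the step sizes need to be small. Level~1 can be added if pumping is sufficiently expensive and the pressure increase is sufficiently small, uniformly over all networks and grids (Theorem~\ref{thm:friction}).

The proof has two ingredients. First, the reciprocal of every flow is concave in~$e$ but convex in~$\zeta$, however deep the tree is. To show this, we use the chain rule for $f''/f'$, a standard tool of one-dimensional dynamics~\cite{MS}. Second, the sum and the difference of the supply and return equations have only nonnegative coefficients, so they propagate convexity as in geometric programming~\cite{BKVH}.

Section~\ref{sec:model} states the model. We bound the curvature of the flows in Section~\ref{sec:curv} and prove the theorems in Section~\ref{sec:global}. Section~\ref{sec:ex} contains three counterexamples, and Section~\ref{sec:concl} names what remains open.

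\section{Modeling}\label{sec:model}

We specialize the model of~\cite{DMRS} to trees. The forward-flow part is a tree with at least one pipe, rooted at the depot. The backward-flow part is a copy of it, so each pipe has a \emph{twin} with the same data and elevation. Each consumer connects a node to its copy, and every leaf has a consumer. ``Beyond'' always means away from the depot.

Consumers return water with a fixed energy density~$\eb$. We use the variables $x=e-\eb$ in the forward-flow part and $y=\eb-e$ in the backward-flow part. The state equation $T(e)$ is at most quadratic, and we write
\[
g(x):=T(\eb+x)-T_{\mathrm W}=g_0+g_1x+g_2x^2,\qquad g_0,g_1>0,\quad g_2\ge0 .
\]
As in \cite[Corollary~1]{DMRS}, we suppose $g_1^2>4g_0g_2$. Thus there is $w>0$ with $g(-w)=0<g'(-w)$, which corresponds to water at soil temperature. With $e$ in GJ/m$^3$ and $T$ in K, the state equation of~\cite{DMRS,Hau} is
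\begin{equation}\label{water}
T(e)=59.2453\,e^2+220.536\,e+274.93729 .
\end{equation}

\subsection{Pipes}

A pipe $a$ and its twin carry the same volume flow $q_a>0$. Each has a heat loss coefficient $\kappa_a>0$ and a frictional pressure loss $r_aq_a^2$ with $r_a>0$. Let $\xi\in[0,1]$ run from the far end of the pipe toward the depot. Level~1 reads
\begin{equation}\label{ode}
q_a\frac{\mathrm dx}{\mathrm d\xi}=\kappa_ag(x)-r_aq_a^3,\qquad
q_a\frac{\mathrm dy}{\mathrm d\xi}=\kappa_ag(-y)-r_aq_a^3 .
\end{equation}
Level~2 omits the friction heating $r_aq_a^3$, and level~3 sets the right-hand sides to zero. The pressure loss is kept on all levels.

The midpoint rule divides the pipe into $n_a\ge1$ \emph{cells}. With $\kappa=\kappa_a/n_a$ and $r=r_a/n_a$, a cell on level~1 satisfies
\begin{equation}\label{cell}
\begin{aligned}
q_a(x_+-x_-)&=\kappa\,g\bigl(\tfrac12(x_++x_-)\bigr)-rq_a^3,\\
q_a(y_+-y_-)&=\kappa\,g\bigl(-\tfrac12(y_++y_-)\bigr)-rq_a^3 .
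\end{aligned}
\end{equation}
The index $+$ marks the end closer to the depot. The other levels are discretized in the same way. Nodes and grid points are both called \emph{points}.

\begin{definition}
An assignment of levels and grids is \emph{paired} if every pipe has the same level and the same number of cells as its twin.
\end{definition}

\subsection{Nodes, Depot, and Consumers}

Consumer $c$ has a demand $P_c>0$. It receives water with the value $x_c\ge\xf>0$, draws the flow $q_c=P_c/x_c$, and returns it with $y=0$. The flow $q_a$ is the sum of all $q_c$ beyond~$a$. The value $x$ is continuous at the nodes, and perfect mixing means that the fluxes $qy$ add up at the nodes of the backward-flow part.

The depot delivers the flow $Q=\sum_cq_c$ and the heat $W=Q(x+y)$, where $x$ and $y$ are evaluated at the root. Its pressure increase $\Delta p$ has to cover the loss
\[
\Lambda_c=\sum_{a\text{ on the path to }c}2r_aq_a^2
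\]
for every consumer~$c$.

\subsection{Bounds, Objective Function, and Model Summary}

Let $C_{\mathrm p}>0$ be the price of pumping, and let $0\le C_{\mathrm w}<C_{\mathrm g}$ be the prices of heat from waste and from gas. We study
\begin{equation}\label{P}\tag{P}
\begin{aligned}
\min\quad&C_{\mathrm p}Q\Delta p+C_{\mathrm w}P_{\mathrm w}+C_{\mathrm g}P_{\mathrm g}\\
\text{s.t.}\quad&\text{the cell, node, and consumer conditions above},\\
&P_{\mathrm w}+P_{\mathrm g}=W,\qquad \max\nolimits_c\Lambda_c\le\Delta p\le\Delta p^+,\\
&0\le P_{\mathrm w}\le P_{\mathrm w}^+,\qquad 0\le P_{\mathrm g}\le P_{\mathrm g}^+,\qquad Q\Delta p\le P_{\mathrm p}^+,\\
&-w\le x\le\xh\ \text{ and }\ y\le w\ \text{ at all points},\\
&\text{box constraints on the flows and on the nodal values of }x.
\end{aligned}
\end{equation}

\begin{remark}\label{rem:bounds}
This differs from~\cite{DMRS} in two respects. We bound the values at all grid points, which removes nonphysical roots of~\eqref{cell}. We also omit further temperature bounds in the backward-flow part, as well as all pressure bounds except the one at the depot. The omitted pressure bounds are redundant in a horizontal network with a common bound. In general, a local minimizer at which the omitted bounds are inactive is a local minimizer of~\eqref{P}, so our results apply to it.
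\end{remark}

The following assumption is in force from now on.

\begin{assumption}\label{ass}
It holds that $g(\xh)<3g_0$ and $10g_2\xh<g_1$.
\end{assumption}

For~\eqref{water} and $T_{\mathrm W}=278$\,K, it is satisfied whenever the outlet temperature of the consumers and the maximal supply temperature lie in $[323,403]$\,K. Indeed, we then have $g(\xh)\le125$, $g_0\ge45$, $10g_2\xh<181$, and $g_1>244$.

\section{Curvature Measures}\label{sec:curv}

In this section, we study the forward-flow part on levels~2 and~3. We first treat one cell and then pass to the tree.

\subsection{Notation}

We set
\[
\vp=g'/g,\qquad \vt(x)=x\vp(x),\qquad \zeta(x)=\int_0^xg(s)^{-2}\,\mathrm ds .
\]
The second derivative of a function $f$ with respect to $\zeta$ is $g^4(f''+2\vp f')$. For smooth $f$ with $f,f'>0$, we define
\[
E[f]=\frac{xf'}{f},\qquad N[f]=\frac{f''}{f'},\qquad M[f]=N[f]+2\vp(x)-2\vp(f)f' .
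\]
The elasticity $E$ is multiplicative under composition, and
\begin{equation}\label{chain}
\begin{gathered}
N[f\circ h]=N[f]h'+N[h],\qquad M[f\circ h]=M[f]h'+M[h],\\
N[f\circ h]+2\vp(x)=\bigl(N[f]+2\vp(h)\bigr)h'+M[h],
\end{gathered}
\end{equation}
where $N[f]$ and $M[f]$ are evaluated at $h(x)$. We call a positive smooth function~$F$ \emph{regular} if
\[
1-\vt\le E[F]\le1\qquad\text{and}\qquad N[F]\ge-2\vp .
\]

\begin{lemma}\label{lem:theta}
For $x>0$, the function $\vt$ is increasing and concave, and $\vp$ is decreasing. On $(0,\xh]$, we have $\vt(x)\le0.73$ and $\vt(x/2)\le\min\{0.52,\ 0.8\,\vt(x)\}$.
\end{lemma}

\begin{proof}
The zeros of $g$ are real and negative, so $\vt$ is a sum of terms $x/(x+\rho)$ with $\rho>0$. This gives the first claim. Let $\gamma=g(x)-g_0\le2g_0$. Assumption~\ref{ass} yields $g_2x^2\le\gamma/11$. Hence
\[
\gamma\le xg'(x)\le\tfrac{12}{11}\gamma,\qquad 2g(x/2)\ge2g_0+\tfrac{21}{22}\gamma,\qquad \vt(x/2)=\frac{\gamma}{2g(x/2)} .
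\]
It follows that $\vt(x)\le\frac8{11}$, $\vt(x/2)\le\frac{22}{43}$, and $\vt(x/2)/\vt(x)\le g(x)/(2g(x/2))\le\frac{33}{43}$.
\end{proof}

\subsection{Derivation of Curvature Bounds}

In the next lemma, $F(s)$ is the reciprocal of the flow that is drawn at the far end of a cell if water arrives there with the value~$s$.

\begin{lemma}\label{lem:cell}
Let $F$ be regular on a subinterval of $(0,\xh]$. The values $s$ for which
\begin{equation}\label{us}
u-s=\kappa F(s)\,g\bigl(\tfrac12(u+s)\bigr)
\end{equation}
has a solution $u\in[s,\xh]$ form an interval. This solution is unique and smooth, with $u'(s)>1$. The inverse map $f\colon u\mapsto s$ satisfies
\[
g(s)/g(u)\le E[f]\le1\qquad\text{and}\qquad N[f]\le0 .
\]
If $N[F]\le\lambda$ for some $\lambda\ge0$, then $M[f]\ge-\lambda(1-f')$.
\end{lemma}

\begin{proof}
For $0<s\le u\le\xh$, let
\[
d=u-s,\qquad m=\tfrac12(u+s),\qquad k=\tfrac12d\,\vp(m),\qquad \nu=g_2d/g'(m).
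\]
Then $\nu\le d/(10u)\le0.1$ and
\[
k=\frac{g(u)-g(s)}{2g(m)}\le\frac{g(u)-g_0}{2g(u/2)}=\vt(u/2)\le0.52 .
\]
The quotient $d/g(m)$ decreases in~$s$, and its derivative in~$u$ is $(1-k)/g(m)>0$. Since $F$ increases, this proves the claims on solvability, uniqueness, and smoothness.

Set $\eps=E[F](s)$ and $\mu=\eps d/(2s)$. Differentiating~\eqref{us} twice gives
\begin{equation}\label{du}
\begin{gathered}
u'=\frac{1+k+2\mu}{1-k},\qquad m'=\frac{1+\mu}{1-k},\\
(1-k)u''=2\mu N[F]+2\vp(m)\,m'\,(2\mu+\nu m').
\end{gathered}
\end{equation}
Because $g$ is quadratic, we also have
\begin{equation}\label{taylor}
g(m\pm d/2)=g(m)(1\pm k+k\nu/2),\qquad g'(m\pm d/2)=g'(m)(1\pm\nu).
\end{equation}

We first bound $1/E[f]=su'/u$. By~\eqref{du},
\[
(1-k)(su'-u)=2km-(1-\eps)d=d\,\bigl(\vt(m)-1+\eps\bigr).
\]
This is nonnegative by regularity, and it is at most $2km$. Therefore
\[
1\le\frac{su'}u\le1+\frac{k(2-d/u)}{1-k}\le1+\frac{2k}{1-k+k\nu/2}=\frac{g(u)}{g(s)},
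\]
where the last inequality follows from $k\nu\le(1-k)d/u$.

Next, \eqref{taylor} gives $\vp(s)\le\vp(m)(1-\nu)/(1-k)\le\vp(m)m'$. Together with $N[F]\ge-2\vp(s)$, Equation~\eqref{du} yields $u''\ge0$. Thus $N[f]\le0$.

Finally, \eqref{du} and~\eqref{taylor} give
\[
M[u]\le\frac{2\mu N[F]}{1+k+2\mu}+\frac{2\vp(m)}{1-k}\,R
\]
with
\[
R=\frac{2\mu(1+\mu)}{1+k+2\mu}+\frac{\nu(1+\mu)^2}{(1-k)(1+k+2\mu)}+1-\nu-\frac{(1+\nu)(1+k+2\mu)}{1+k+k\nu/2}.
\]
Let $b=2\mu/(1+k)$. The first fraction in $R$ is at most~$b$. The Cauchy--Schwarz inequality gives $(1+\mu)^2/(1+k+2\mu)\le1/(1+k)+\mu/2$, so the second fraction is at most
\[
\nu\Bigl(\frac1{1-k^2}+\frac{1+k}{4(1-k)}\,b\Bigr)\le\nu\,(1.4+0.8\,b).
\]
The last fraction is at least $(1+b)(1+\nu)/(1+0.18\nu)\ge(1+b)(1+0.8\nu)$. Hence $R\le-0.4\nu\le0$, and we obtain
\[
M[u]\le\frac{2\mu\lambda}{1+k+2\mu}\le\lambda\,(1-1/u').
\]
The claim follows because $M[f]=-M[u]/u'$ by~\eqref{chain} and $f'=1/u'<1$.
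\end{proof}

To apply this lemma repeatedly, we have to recover regularity at every point, including the branching nodes. We do so by an energy balance over the whole subtree.

\begin{lemma}\label{lem:tree}
Suppose that no pipe is on level~1, and let $z$ be a point. For each value $x\in(0,\xh]$ at~$z$, the forward-flow part beyond~$z$ has exactly one state with values in $[-w,\xh]$ and with all $x_c>0$. This state is smooth in~$x$. The value $f(x)$ at any point beyond~$z$ satisfies
\[
\tfrac13\le g(f(x))/g(x)\le E[f]\le1,\qquad N[f]\le0\le M[f].
\]
The reciprocal $F_z$ of the total flow through~$z$ is regular, with $N[F_z]\le0$ and $E[F_z]\ge0.48$.
\end{lemma}

\begin{proof}
Since $g\ge0$ on $[-w,\xh]$, the values increase toward the depot and are thus positive. We argue by induction from the leaves. Lemma~\ref{lem:cell} applies with $\lambda=0$ to every cell beyond~$z$. Its map is defined on all of $(0,\xh]$, because $F(s)\to0$ for $s\to0$ and \eqref{us} has no solution for $s=\xh$. Pipes on level~3 act as the identity. This proves existence and uniqueness, and the claims on~$f$ follow by composition.

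It remains to study $F=F_z=1/q$, where $q=\sum_cP_c/x_c$ is summed over the consumers at or beyond~$z$. If $N[x_c]\le\lambda$ for all~$c$, then the Cauchy--Schwarz inequality gives $q''\ge2q'^2/q+\lambda q'$. Since $N[F]=q''/q'-2q'/q$ and $q'<0$, we get
\begin{equation}\label{average}
E[F]=\sum_c\frac{q_c}{q}E[x_c],\qquad N[F]\le\max_cN[x_c].
\end{equation}
Thus $E[F]\le1$ and $N[F]\le0$.

Let $m_i(x)$ be the mean value in cell~$i$, and let $d_i$ be the drop across it. Summing the cell equations beyond~$z$ gives
\begin{equation}\label{H}
H:=xq=\sum_cP_c+\sum_i\kappa_i\,g(m_i).
\end{equation}
We know that $0<xm_i'\le m_i$ and $m_i''\le0$. Hence
\[
xH'\le\sum_i\kappa_ig(m_i)\vt(m_i)=\sum_cq_c\sum_{i\text{ between }z\text{ and }c}d_i\,\vt(m_i)\le H\,\vt(x/2).
\]
The last step is Jensen's inequality. Indeed, the intervals with lengths $d_i$ and midpoints $m_i$, together with $[0,x_c]$, partition $[0,x]$. Assumption~\ref{ass} gives $mg''\le g'(m)/6$, and so
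\[
xH''\le\sum_i\kappa_i\,g''\,m_im_i'\le H'/6 .
\]
For $\eta:=xH'/H=1-E[F]$, we have shown that
\begin{equation}\label{eta}
\eta\le\vt(x/2),\qquad x^2H''/H\le\eta/6 .
\end{equation}
Using $F=x/H$ and Lemma~\ref{lem:theta}, we conclude that
\begin{equation}\label{margin}
\begin{gathered}
E[F]\ge\max\{0.48,\ 1-0.8\,\vt\},\\
xH\,(F''+2\vp F')=2(1-\eta)(\vt-\eta)-\frac{x^2H''}{H}\ge\Bigl(0.192-\frac{0.8}6\Bigr)\vt>\frac{\vt}{20}.
\end{gathered}
\end{equation}
Thus $F$ is regular.
\end{proof}

From now on, all quantities are regarded as functions of the value $x$ at the depot. By Lemma~\ref{lem:tree}, \eqref{average}, and the last identity in~\eqref{chain}, the function $F=1/Q$ and all functions $F=1/q_a$ satisfy
\begin{equation}\label{flows}
\tfrac13\le E[F]\le1,\qquad -2\vp\le N[F]\le0 .
\end{equation}
In words, reciprocal flows are increasing, concave in~$x$, and convex in~$\zeta$.

\section{Global Optimality}\label{sec:global}

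\subsection{Levels 2 and 3}

The lower bound on $N[F]$ in~\eqref{flows} controls the heat, and the upper bound controls the pumping power.

\begin{lemma}\label{lem:heat}
Let the assignment be paired and use only levels~2 and~3. For each $x\in(0,\xh]$, the backward-flow part has exactly one state with $y\le w$, and this state is smooth in~$x$. The heat $W$ is nondecreasing and convex in~$\zeta$. It is strictly increasing if some pipe is on level~2.
\end{lemma}

\begin{proof}
Consider a cell on level~2 with reciprocal flow~$F$, forward mean~$m$, and $y_-\in[0,w)$. The backward mean $\bar y$ solves
\[
\bar y-\tfrac12\kappa Fg(-\bar y)=y_- .
\]
The left-hand side is increasing for $\bar y\le w$, so there is exactly one such solution, and it lies in $(y_-,w)$. Let $k=\frac12\kappa Fg'(m)\le0.52$ be as in Lemma~\ref{lem:cell}, and let $\tilde k=\frac12\kappa Fg'(-\bar y)\in(0,k]$. Convexity of $g$ gives $y_+\le\bar y+\tilde k(w-\bar y)<w$. Mixing preserves the interval $[0,w)$, which proves the first claim.

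Now set $v=(x+y,\,x-y)$ and $V=qv$ at every point, using the local values and the local flow. A consumer contributes $V=(P_c,P_c)$, these vectors add up at the nodes, and the first component at the depot is~$W$. With bars denoting means over a cell, the two cell equations become
\[
\bar v=F\bar V,\qquad \bar V=V_-+\Psi(\bar v),\qquad V_+=V_-+2\Psi(\bar v),
\]
where
\[
\Psi(v)=\frac\kappa2\begin{pmatrix}g(x)+g(-y)\\ g(x)-g(-y)\end{pmatrix}
=\frac\kappa2\begin{pmatrix}2g_0+g_1v_2+\frac12g_2(v_1^2+v_2^2)\\ g_1v_1+g_2v_1v_2\end{pmatrix}.
\]
Since $0\le g(-\bar y)\le g(m)$, all vectors $V$ and $v$ are positive. The polynomial $\Psi$ has nonnegative coefficients, so the matrix $A=F\Psi'(\bar v)$ is nonnegative. Its eigenvalues are $k$ and $-\tilde k$. Hence $(I-A)^{-1}=\sum_{j\ge0}A^j$ is nonnegative as well.

Let dots denote derivatives with respect to~$\zeta$. Then
\begin{equation}\label{positive}
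\begin{aligned}
(I-A)\dot{\bar v}&=\dot F\bar V+F\dot V_-,\\
(I-A)\ddot{\bar v}&=\ddot F\bar V+2\dot F\dot{\bar V}+F\ddot V_-+F\Psi''(\dot{\bar v},\dot{\bar v}).
\end{aligned}
\end{equation}
By~\eqref{flows}, $\dot F>0$ and $\ddot F\ge0$. If $\dot V_-,\ddot V_-\ge0$, we obtain in turn $\dot{\bar v}>0$, $\dot{\bar V}>0$, and $\ddot{\bar v}\ge0$. Thus $\dot V_+>0$ and $\ddot V_+\ge0$. Induction from the leaves completes the proof.
\end{proof}

\begin{lemma}\label{lem:pump}
Suppose that no pipe is on level~1. For every pipe~$a$, the function $f=Qq_a^2$ satisfies $x^2(f''+2\vp f')\ge0.09f$. In particular, it is strictly convex in~$\zeta$.
\end{lemma}

\begin{proof}
Let $\eps_0=E[1/Q]\ge0.48$ and $\eps=E[1/q_a]\ge1/3$. Then $x(\ln f)'=-(\eps_0+2\eps)$, and concavity of the reciprocal flows gives $x^2(\ln f)''\ge\eps_0^2+2\eps^2$. Therefore
\begin{equation}\label{B}
\frac{x^2(f''+2\vp f')}{f}\ge B(\eps_0,\eps,\vt):=2(\eps_0-\vt)(\eps_0+2\eps)+6\eps^2 .
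\end{equation}
For $\eps_0,\eps\ge1/3$ and $\vt\le1$, the function $B$ increases in $\eps_0$ and $\eps$ and decreases in~$\vt$. Finally, $B(0.48,1/3,0.73)>0.09$.
\end{proof}

For fixed $x$, only a linear program in $(\Delta p,P_{\mathrm w},P_{\mathrm g})$ remains. If it is feasible, its unique solution is given by $\Delta p=\max_c\Lambda_c$ and $P_{\mathrm w}=\min\{W,P_{\mathrm w}^+\}$, and its value is
\begin{equation}\label{J}
J(x)=C_{\mathrm p}\max_cQ\Lambda_c+\max\bigl\{C_{\mathrm w}W,\ C_{\mathrm g}W-(C_{\mathrm g}-C_{\mathrm w})P_{\mathrm w}^+\bigr\}.
\end{equation}

\begin{theorem}[Hidden convexity]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that the assignment is paired and uses only levels~2 and~3. If \eqref{P} is feasible, then its feasible depot values form a compact interval, on which $J$ is strictly convex in~$\zeta$. Moreover, \eqref{P} has exactly one local minimizer, and this minimizer is global.
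\end{theorem}

\begin{proof}
The forward values and $W$ are nondecreasing in~$x$, whereas the flows, $\Lambda_c$, and $Q\Lambda_c$ are nonincreasing. Each bound therefore restricts $x$ to a closed subinterval of $[\xf,\xh]$. Strict convexity follows from~\eqref{J} and Lemmas~\ref{lem:heat} and~\ref{lem:pump}.

A local minimizer of~\eqref{P} solves the linear program for its value of~$x$. The state and the solution of this program are continuous in~$x$. Thus $x$ is a local minimizer of~$J$, and hence its unique global minimizer.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:main} remains true if some or all pairs on level~2 are described by the differential equation instead of a grid.
\end{corollary}

\begin{proof}
For such a pipe, \eqref{us} is replaced by $\int_s^u1/g=\kappa_aF(s)$. As before, the state is unique and continuous in~$x$, and the forward values and flows are monotone. Now fix $x$ and use $n$ cells on these pipes. By~\eqref{H}, all flows lie between $\min_cP_c/x$ and $(\sum_cP_c+g(\xh)\sum_a\kappa_a)/x$. The midpoint rule converges, so every limit point of the flows and nodal values for $n\to\infty$ belongs to the exact state. Thus $W$ and $Qq_a^2$ converge pointwise. Monotonicity and convexity pass to the limit. So does strict convexity of $Qq_a^2$, because Lemma~\ref{lem:pump} bounds its second derivative in $\zeta$ away from zero, independently of~$n$.
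\end{proof}

\subsection{Friction Heating}

We now admit level~1 and write $\delta=\Delta p^+$. In this subsection, the constants in $O(\cdot)$ depend only on $g$, $\xh$, and~$\xf$.

A cell on level~1 is exactly a cell on level~2 placed between two \emph{heaters}, each of which acts by
\[
x_+=x_--\psi,\qquad y_+=y_--\psi,\qquad \psi=\tfrac12rq_a^2 .
\]
Indeed, these shifts do not change the means in~\eqref{cell}. We count the ends of the heaters as points. A forward state is called \emph{admissible} if all $x_c\ge\xf$, all values lie in $[\xf-\delta,\xh+\delta]$, and the numbers $\psi$ sum to at most $\delta$ along every path away from the depot. Every feasible point of~\eqref{P} yields an admissible state.

\begin{lemma}\label{lem:friction}
There is $\delta_1>0$, depending only on $g$, $\xh$, and $\xf$, such that the following holds for $\delta\le\delta_1$. An admissible state is determined by its depot value~$x$, and these values form an interval. If this interval has more than one point, then the state is smooth in~$x$, all forward values increase, and $F=1/Q$ as well as all $F=1/q_a$ satisfy
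\begin{equation}\label{flows1}
g(\xf)/g(x)-O(\delta)\le E[F]\le1,\qquad -2\vp-O(\delta)\le N[F]\le O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta\le\xf/4$ be so small that Assumption~\ref{ass} also holds for $\xh+\delta$. We repeat the induction of Lemma~\ref{lem:tree} for the admissible states beyond a point~$z$. The hypothesis is that, at all points beyond~$z$, these states are parameterized by an interval on which the reciprocal flow is regular. If one of the intervals has at most one point, then the consumer values beyond that point are fixed. Since $u$ is determined by $s$ and the flow, and the other branches are monotone, there is then at most one admissible state. We exclude this trivial case.

Cells are covered by Lemma~\ref{lem:cell}. For a heater $u=s-\psi(s)$ and $\eps=E[F](s)$, we have
\[
u'=1+\frac{2\psi\eps}s,\qquad u''=-\frac{2\psi\eps}s\Bigl(\frac{3\eps}s-N[F]\Bigr).
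\]
Its inverse $f$ thus satisfies $0<f'\le1$, $1-O(\psi)\le E[f]\le1$, and $N[f]\le O(\psi)$. All conditions of admissibility are monotone in the value at~$z$, so they again define an interval.

By composition, every value $f(x)$ beyond $z$ satisfies
\[
g(f(x))/g(x)-O(\delta)\le E[f]\le1,\qquad N[f]\le\lambda,
\]
with a common $\lambda=O(\delta)$. By~\eqref{average}, $N[F]\le\lambda$ holds at all points. Since $\vp$ decreases, the inverse map of a heater then satisfies $M[f]\ge N[f]\ge-\lambda(1-f')$. This is the same bound as for a cell, and it is preserved under composition by~\eqref{chain}. Hence \eqref{flows1} holds for all flows beyond~$z$, as functions of the value at~$z$.

It remains to prove that $F_z$ is regular. The balance~\eqref{H} acquires the term $-\sum q_a\psi$, summed over the heaters. Its modulus is at most $\delta q$. Each summand is a constant times $q_a^3$, so by~\eqref{flows1} its first two derivatives are $O(\delta q)$ as well. In Jensen's inequality, the intervals now have total length $x+O(\delta)$ and weighted mean midpoint $x/2+O(\delta)$. Moreover, $m_i''\le\lambda m_i'$. Thus both inequalities in~\eqref{eta} hold up to $O(\delta)$. Since $\vt\ge\vt(\xf/2)>0$, the margins in~\eqref{margin} absorb these errors for small~$\delta$.

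Each step of the induction derives its constants from exact regularity alone. Therefore $\delta_1$ does not depend on the tree or the grids.
\end{proof}

\begin{theorem}[All three levels]\label{thm:friction}
Suppose that Assumption~\ref{ass} holds. Let $\beta=g(\xf)/g(\xh)$ and $\hat\vt=\max\{\beta,\vt(\xh)\}$, and suppose that
\begin{equation}\label{price}
C_{\mathrm g}/C_{\mathrm p}<\beta-\hat\vt/2 .
\end{equation}
Then there is $\delta_0>0$, depending only on $g$, $\xh$, $\xf$, and $C_{\mathrm g}/C_{\mathrm p}$, with the following property. If $\Delta p^+\le\delta_0$, the assignment is paired, and \eqref{P} is feasible, then \eqref{P} has exactly one local minimizer, and this minimizer is global.
\end{theorem}

\begin{proof}
Feasibility implies $1/3<\beta\le1$. We may assume that the interval in Lemma~\ref{lem:friction} has more than one point. Fix $\tau\in(0,1)$, to be chosen below. Dots now denote derivatives with respect to $\zeta_\tau=\int_0^xg^{-2-\tau}$, so $\ddot f$ is a positive multiple of
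\[
Lf:=x^2\bigl(f''+(2+\tau)\vp f'\bigr).
\]
If $\delta$ is small in terms of~$\tau$, then \eqref{flows1} shows that all reciprocal flows satisfy $\dot F,\ddot F\ge c_\tau F$, where $c_\tau>0$ is independent of the network, the grids, and~$\delta$.

Let $\Phi$ be the friction heat released beyond a given point in both parts of the network. We repeat the proof of Lemma~\ref{lem:heat} with $V=qv+(\Phi,0)$. This vector does not change across a heater. We have $y\ge-\delta$, so $v_1\ge\xf/2$ and $g(-\bar y)\le g(m)$. Thus the statements on the backward state and on the matrix~$A$ remain valid. In a cell, we now have $\bar v=F\bar V-(F\Phi,0)$. The function $F\Phi$ and its first two derivatives are $O(\delta)$, so the first components of the right-hand sides in~\eqref{positive} change by $O(\delta)$. For small~$\delta$, this is dominated by $\dot F\bar V_1$ and $\ddot F\bar V_1$, which are at least $c_\tau\xf/2$. Consequently, $W+\Phi$ is nondecreasing and convex in $\zeta_\tau$ at the depot. Since $\Phi$ is nonincreasing, $W$ is nondecreasing, and the feasible depot values again form a compact interval.

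We now compare $\Phi$ with the pumping power. At the depot, $\Phi=\sum2r_aq_a^3$, summed over the pairs on level~1. Let $\eps_0,\eps_a,\eps_c$ be the elasticities of $1/Q,1/q_a,1/q_c$. From $L(1/q_a)\ge0$ we get $L(q_a^3)\le12\eps_a^2q_a^3\le12\eps_aq_a^3$. Since $q_a\eps_a$ is the sum of all $q_c\eps_c$ beyond~$a$, it follows that
\[
L\Phi\le12\sum_cq_c\eps_c\Lambda_c\le12\,\eps_0\,Q\max_c\Lambda_c .
\]
For $\eps_0,\eps\ge\beta$, the function $B$ in~\eqref{B} satisfies
\[
B(\eps_0,\eps,\vt)\ge B(\eps_0,\beta,\hat\vt)=(12\beta-6\hat\vt)\eps_0+2(\eps_0-\beta)(\eps_0-3\beta+2\hat\vt),
\]
and the last term is nonnegative. By~\eqref{flows1}, the computation in Lemma~\ref{lem:pump} therefore gives
\[
L(Q\Lambda_c)\ge\bigl((12\beta-6\hat\vt)\eps_0-3\tau-O(\delta)\bigr)\,Q\Lambda_c .
\]
By~\eqref{price}, we can choose first $\tau$ and then $\delta_0$ so that $L(C_{\mathrm p}Q\Lambda_c-C\Phi)>0$ for $C\in\{C_{\mathrm w},C_{\mathrm g}\}$ whenever $\Lambda_c$ is maximal.

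By~\eqref{J}, $J$ is the maximum of finitely many smooth functions of the form
\[
(C_{\mathrm p}Q\Lambda_c-C\Phi)+C(W+\Phi)+\text{const}.
\]
Each has a positive second derivative in $\zeta_\tau$ wherever it attains the maximum. Hence $J$ is strictly convex in~$\zeta_\tau$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

As an illustration, take~\eqref{water} with the temperatures $278$\,K for the soil, $333$\,K at the consumer outlets, at least $353$\,K at their inlets, and at most $403$\,K for the supply. Then $\beta=\hat\vt=0.6$, and \eqref{price} reads $C_{\mathrm g}/C_{\mathrm p}<0.3$. The prices in~\cite{DMRS} have the ratio $0.0415/0.165<0.252$ and satisfy this condition.

\section{Counterexamples}\label{sec:ex}

We now show that the pairing, the price condition, and the tree structure cannot simply be dropped. We use~\eqref{water} with $T_{\mathrm W}=278$\,K, $T(\eb)=333$\,K, and $T(\eb+\xh)=403$\,K. Then Assumption~\ref{ass} holds, $g_1^2>6g_0g_2$, and $w\approx0.233<\xh\approx0.264$. We set $P_{\mathrm w}^+=0$. All bounds that are not mentioned, including $\xf$, are chosen to be inactive. Note that $\kappa_a$ and $r_a$ can be prescribed independently through the length and the diameter of the pipe.

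A \emph{unit branch} is a pipe with one cell and $\kappa=P/g_0$ that ends at a consumer with demand~$P$. On level~2, it draws the flow $Ph(x)/x$, where $h$ solves
\[
h=1+g\bigl(\tfrac x2(1+1/h)\bigr)/g_0 .
\]
We have $h'>0$ by~\eqref{H} and Lemma~\ref{lem:tree}. Moreover, $h$ is smooth up to $x=0$, with
\[
h(0)=2,\qquad h'(0)=\frac{3g_1}{4g_0},\qquad h''(0)=\frac{3(6g_0g_2-g_1^2)}{16g_0^2}<0 .
\]

In the first two examples, we restrict the depot value to an interval $[x_1,x_3]$ and use the following observation. Suppose that $J$, after an increasing affine rescaling, converges uniformly to a continuous function~$j$. Suppose also that the minima of $j$ over $[x_1,x_2]$ and $[x_2,x_3]$ are different and both smaller than $j(x_2)$. Then \eqref{P} eventually has a local minimizer that is not global.

\subsection{Unpaired Levels}

Choose $x_2>0$ so small that $h''<0$ on $[0,2x_2]$, and let $\sigma=h'(x_2)$. We attach two pipes to the depot. The first is a unit branch with $P=1$ on level~2, whose twin is on level~3. The second has $\kappa=n$ and ends at a consumer with demand $P_2=n^2g_0g_1/(2\sigma)$. It is on level~3, while its twin is on level~2 with one cell. The heat $Y$ lost in this twin solves $Y=n\,g(-xY/(2P_2))$, so $Y=ng_0-\sigma x+O(1/n)$. Therefore
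\[
W-P_2-ng_0\to j(x):=h(x)-\sigma x\qquad(n\to\infty).
\]
We let the coefficients $r_a$ tend to zero so fast that the pumping cost vanishes in the limit. The function $j$ is strictly concave on $[0,2x_2]$ with its maximum at~$x_2$. The observation applies to any $0<x_1<x_2<x_3\le2x_2$ with $j(x_1)\ne j(x_3)$.

On the same network, all paired assignments of levels~2 and~3 are covered by Theorem~\ref{thm:main}. The additional minimum is thus created by the choice of levels.

\subsection{Friction Heating With Equal Prices}

Let $C_{\mathrm p}=C_{\mathrm g}=1$, so that the total power is minimized. Fix a small $x_1>0$, and set $x_2=2x_1$ and $x_3=4x_1$. We attach two pairs of pipes to the depot, all on level~1 with one cell. The first has $\kappa=\varrho^2$, $r=\varrho$, and demand~$1$. The second is a unit branch with $P=\varrho^2$ and $r=\varrho^{-3}h(x_1)^{-2}$. For $\varrho\to0$, the implicit function theorem gives the flows
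\[
q_1=1/x+O(\varrho),\qquad q_2=\varrho^2\bigl(h(x)/x+O(\varrho)\bigr).
\]
We can keep $\xf$ fixed and take $\Delta p^+=O(\varrho)$, so this state is unique by Lemma~\ref{lem:friction}. The energy balance reads $W=1-2\varrho q_1^3+O(\varrho^2)$. Hence
\[
\frac{J-1}{2\varrho}\to j(x):=\frac1{x^3}\Bigl(\frac{h(x)^2}{h(x_1)^2}-1\Bigr)
\]
uniformly on $[x_1,x_3]$. We have $j(x_1)=0$ and $j>0$ on $(x_1,x_3]$. For $x_1\to0$, the value $x_1^2j(tx_1)$ tends to $h'(0)(t-1)/t^3$. Thus $j(x_2)>j(x_3)$ if $x_1$ is small, and the observation applies. Without a condition on the prices, Theorem~\ref{thm:friction} therefore fails for every $\delta_0>0$.

\subsection{One Additional Pipe}

Connect the depot to nodes~1 and~2 by two pairs on level~3. Node~1 has a consumer with demand~$h(w)$. A paired unit branch on level~2 with $P=1$ starts at node~2. Let $s$ be the forward value at node~2, and let $W_2(s)$ be the heat taken by this branch. It is smooth and strictly increasing by Lemma~\ref{lem:heat}.

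We add one forward pipe between nodes~1 and~2. It has the heat loss coefficient~$\kappa$ and obeys the differential equation of level~2. Its flow $b$, counted from~1 to~2, may have either sign, and we impose perfect mixing and continuity of pressure as in~\cite{DMRS}. All pipes have the same coefficient~$r$. The flows $q_1,q_2$ from the depot to the two nodes then satisfy
\begin{equation}\label{loop}
q_1^2+b|b|=q_2^2
\end{equation}
as long as they are positive. The thermal states do not depend on~$r$. If $\ell$ is the heat lost in the new pipe, then $W=h(w)+W_2(s)+\ell$.

There is a state with $x=s=w$ and $b=0$. We claim that it is a local minimizer for small~$r$. Nearby, $b=0$ forces $h(x)=h(w)$ and hence gives the same state. So consider states with $b\ne0$ that converge to it. The water leaving the new pipe approaches the soil value $-w$, so $\ell=2w|b|+o(b)$. The energy balances at the two nodes are
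\begin{align*}
xq_1&=h(w)+xb, & xq_2&=h(s)+wb+o(b) &&\text{if }b>0,\\
xq_1&=h(w)+w|b|+o(b), & xq_2&=h(s)+x|b| &&\text{if }b<0.
\end{align*}
By~\eqref{loop}, $q_2-q_1=O(b^2)$. In both cases we get $h(s)-h(w)=b(x-w)+o(b)=o(b)$, and so $s=w+o(b)$. Thus $W$ increases by $2w|b|+o(b)$. Since $q_2+b=h(s)/s$, all flows change by $O(|b|)$, and the required pumping power changes by $O(r|b|)$. This proves the claim.

This minimizer is not global. Fix $0<x<w$ and let $b=-t\le0$. Then $s=x$ and
\[
q_1=\frac{h(w)+\ell(t)}x-t,\qquad q_2=\frac{h(x)}x+t,
\]
where $\ell$ is continuous with $0\le\ell(t)\le\kappa g(x)$. The function $q_1-(q_2^2+t^2)^{1/2}$ is positive at $t=0$ and negative for large~$t$, so \eqref{loop} has a solution. Its heat is at most $h(w)+W_2(x)+\kappa g(x)$, which is less than $h(w)+W_2(w)$ for small~$\kappa$. After fixing such a $\kappa$, we choose $r$ so small that this state is also cheaper. The local minimum thus arises because a stagnating pipe loses no heat, and it occurs for any prices.

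\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the operation problem~\eqref{P} on a tree is a convex problem in disguise for all paired assignments of levels~2 and~3, on arbitrarily coarse grids. For small pressure increases and prices satisfying~\eqref{price}, this extends to level~1. In these settings, every local solve in the adaptive method of~\cite{DMRS} is a global one, provided that twin pipes are switched and refined together. Switching their levels separately can create spurious minima, and so can a single cycle. In particular, our theorems do not cover the two test networks of~\cite{DMRS}, which contain cycles.

We have not computed the threshold $\delta_0$, so Theorem~\ref{thm:friction} does not yet certify a given instance with friction heating. It also remains open whether the factor~$3$ in Assumption~\ref{ass} can be removed and whether twins on the same level may use different grids.

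\end{document}
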